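\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Clin}{\mathbb{C}_{\mathrm{lin}}}
\newcommand{\Cex}{\mathbb{C}_{\mathrm{ex}}}

\begin{document}

\title{Linear Exact-Repair Capacity of Distributed Storage Systems with Clusters, Few Separate Nodes and Free Intra-Cluster Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of distributed storage systems with clusters and separate nodes (CSN-DSSs) is known under functional repair. This paper treats exact repair, assuming that a newcomer may read the whole contents of its own cluster while every other helper sends $\beta$ symbols. Suppose that each node stores $\alpha$ symbols, any $k$ nodes recover the file, and $d$ helpers are used. Let $q$ be the largest number of whole clusters and separate nodes that fit among $k$ nodes. We construct explicit codes at $q+1$ operating points for all node parameters. If there are at most three separate nodes, or if $d=k$, we prove that space sharing between them is optimal among linear codes whose repair messages do not depend on the choice of the other helpers. The last condition is vacuous when all surviving nodes help. The resulting capacity is $(k-q)\alpha$ plus the linear exact-repair capacity of a homogeneous system with $(k,d)$ replaced by $(q,d-k+q)$. The converse extends to nonlinear codes when $q\le3$ and there are at most two separate nodes. The formula fails for a system with seven separate nodes. Finally, adding a separate node to a system with clusters of size $R$ preserves this linear capacity function if and only if $R\mid k$. Otherwise there can be a loss even at points where functional repair loses nothing.
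\end{abstract}

\section{Introduction}

Large storage systems protect their data with erasure codes, and rebuilding failed nodes consumes much of their network capacity. Dimakis \emph{et al.}~\cite{Dimakis} determined the tradeoff between node storage and repair bandwidth of a homogeneous distributed storage system (DSS) under \emph{functional} repair, where a newcomer need not hold the data that were lost. In practice \emph{exact} repair is preferred, since the code then never changes. Exact repair has a strictly worse tradeoff~\cite{Shah,Tian433}. The best known homogeneous constructions are the cascade codes of Elyasi and Mohajer~\cite{Cascade} and the Moulin codes of Duursma, Li and Wang~\cite{Moulin}, which have the same parameters. Tian~\cite{TianLin} recently proved that they are optimal among linear codes. They are also optimal among all codes when $d=k$~\cite{TianCopy} and when $k=4$~\cite{Mohajer}.

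Real nodes are grouped in clusters (racks), and the scarce resource is the traffic between clusters. In one family of models, a relay combines the contents of a helper cluster before anything is transmitted~\cite{Prakash,Hou,ChenBarg}. In the model of Sohn \emph{et al.}~\cite{Sohn} there are no relays, and each helper node transmits on its own. Wang, Wang and Luo~\cite{WWL} allowed a flexible number of helpers in that model and introduced separate nodes, which belong to no cluster. Wang, Wang, Luo and Shum~\cite{WWLS} found the functional-repair capacity with one separate node. They showed that the added node costs nothing if the cluster size $R$ divides $k$, and lowers the capacity otherwise. Several separate nodes were considered in~\cite{WLS}.

Much less is known about exact repair without relays. Optimal codes were given at the minimum-storage and minimum-bandwidth points~\cite{SohnCodes}, and \cite{WWLS} discusses one minimum-storage instance with a separate node. The homogeneous results do not transfer directly. A code must exploit the cheap intra-cluster links although no remote helper sees more than one node. Also, the converse of~\cite{TianLin} averages over all permutations of the nodes, whereas a separate node cannot be interchanged with a cluster node.

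This paper studies exact repair when intra-cluster transfer is free. Section~\ref{sec:pre} gives the model, in which a repair message does not depend on the choice of the other helpers. Section~\ref{sec:rel} derives inequalities for the repair relations of a linear code. The main result, Theorem~\ref{thm:main} in Section~\ref{sec:cap}, determines the linear capacity for all cluster sizes and all $k$ and $d$ when there are at most three separate nodes. This covers both the cluster DSS and the CSN-DSS of~\cite{WWLS}. The proof uses the Vandermonde ranks of~\cite{TianLin}, and a new exchange inequality takes the place of the missing symmetry. Theorem~\ref{thm:nonlin} extends one segment of the converse to nonlinear codes when there are at most two separate nodes. The corner points of the tradeoff are computed in Section~\ref{sec:trade}. In Section~\ref{sec:codes} they are attained, for any number of separate nodes, by taking the Moulin algebra modulo a Tamo--Barg code~\cite{TamoBarg}. Section~\ref{sec:compare} identifies the operating points at which a first, second or third separate node reduces the linear capacity.

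\section{Preliminaries}\label{sec:pre}

\subsection{The CSN-DSS model with exact repair}

There are $n=LR+E$ nodes, forming $L$ clusters of $R$ nodes each and $E$ separate nodes. A \emph{group} is a cluster or a single separate node. Fix $1\le k\le d\le n-1$ with $d\ge R-1$. A code with parameters $(\alpha,\beta,\M)$ encodes a uniform file of $\M$ symbols so that node $u$ stores a vector $W_u$ of $\alpha$ symbols, subject to two requirements.
\begin{itemize}
\item Any $k$ nodes determine the file.
\item Let $v$ be a node, and take any $d$ other nodes that include the rest of the group of $v$. Then $W_v$ is determined by the contents of the helpers in that group, together with a message $S_{u\to v}$ of at most $\beta$ symbols computed from $W_u$ by each remaining helper $u$.
\end{itemize}
In the notation of~\cite{WWLS}, this is the case $d_I=R-1$, $\beta_I\ge\alpha$, $\beta_C=\beta$.

Throughout, the map $W_u\mapsto S_{u\to v}$ depends only on $u$ and $v$, and not on the other helpers. We refer to this as the assumption of \textbf{fixed messages}. It is no restriction when $d=n-1$. A code is \emph{linear} if its symbols lie in a finite field and its storage and message maps are linear.

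\subsection{Problem formulation}

Consider the closure of the set of positive multiples of the triples $(\alpha,\beta,\M)$ of all codes. The \textbf{exact-repair capacity} $\Cex(\alpha,\beta)$ is the largest $\M$ such that $(\alpha,\beta,\M)$ lies in this set. The \textbf{linear capacity} $\Clin(\alpha,\beta)$ is defined in the same way from linear codes. We write
\begin{equation}\label{eq:q}
E'\triangleq\min\{E,k\},\qquad q\triangleq E'+\left\lfloor\frac{k-E'}{R}\right\rfloor,\qquad r\triangleq d-k+1 .
\end{equation}
Thus $q$ is the largest number of groups contained in a set of $k$ nodes. If $q=0$, then $E=0$ and $k<R$. An MDS code can then be repaired inside each cluster, and the capacity is $k\alpha$. We assume $q\ge1$ from now on. It is convenient to use the coordinates
\[
a\triangleq\alpha-r\beta,\qquad D\triangleq k\alpha-\M .
\]

\subsection{Terminologies and definitions}

A \textbf{configuration} is a triple $(Q,K,O)$ of node sets with the following properties. The set $Q$ consists of $E'$ separate nodes and $q-E'$ nodes from distinct clusters. The set $K$ has $k$ nodes and contains the whole group of every node of $Q$. The set $O$ has $r$ nodes and is disjoint from $K$. Configurations exist because $k+r=d+1\le n$. Each $v\in Q$ can be repaired from the other $d$ nodes of $K\cup O$. We write $J-w$ and $J+w$ for the removal and addition of a node.

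Order $Q$ as $v_1,\dots,v_q$. Given the contents of $K\setminus Q$ and of $v_1,\dots,v_{i-1}$, only $r+q-i$ more messages are needed to repair $v_i$. The chain rule therefore gives the \textbf{cut-set bound}
\begin{equation}\label{eq:cut}
\M\le(k-q)\alpha+\sum_{j=0}^{q-1}\min\{\alpha,(r+j)\beta\},
\qquad\text{that is,}\qquad D\ge\sum_{j=0}^{q-1}(a-j\beta)^+ .
\end{equation}
For $E\le1$, this is the functional-repair capacity of~\cite{WWL,WWLS} with $\beta_I\ge\max\{\alpha,\beta\}$.

\subsection{Vandermonde nullities}

Extending the field of a linear code does not change its parameters. We may therefore assign distinct field elements $\lambda_v$ to the $n$ nodes, once and for all. For a family $(X_v)_{v\in J}$ of subspaces of a vector space and $t\ge0$, put
\[
N_t\triangleq\Big\{(x_v)\in\bigoplus_{v\in J}X_v:\ \sum_{v\in J}\lambda_v^jx_v=0\ \text{ for }0\le j<t\Big\}.
\]
We call $\Phi_t(J)\triangleq\dim N_t$ the $t$-th \textbf{nullity} of the family. We have $\Phi_0(J)=\sum_v\dim X_v$, and $\Phi_t(J)=0$ for $t\ge|J|$. The difference $\Phi_t(J)-\Phi_t(J-w)$ is the dimension of the projection of $N_t$ to $X_w$. The next lemma is Tian's deletion inequality. We recall its proof.

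\begin{lemma}[{\cite[Lemma 3]{TianLin}}]\label{lem:del}
For $t\ge1$,
\[
\sum_{w\in J}\big(\Phi_t(J)-\Phi_t(J-w)\big)\ge(t+1)\Phi_t(J)-t\,\Phi_{t+1}(J).
\]
\end{lemma}
\begin{proof}
The left side is the dimension of the direct sum $P$ of the coordinate projections of $N_t$. The space $P$ contains $N_t$ and is invariant under $\Theta:(x_v)\mapsto(\lambda_vx_v)$. Let $C$ be a complement of $N_{t+1}$ in $N_t$. Suppose that $y_0+\Theta y_1+\dots+\Theta^iy_i=0$, where $y_0\in N_t$, $y_1,\dots,y_i\in C$ and $1\le i\le t$. Applying $(x_v)\mapsto\sum_v\lambda_v^{t-i}x_v$ gives $y_i\in N_{t+1}$, so $y_i=0$. Hence $\dim P\ge\dim N_t+t\dim C$.
\end{proof}

\section{The repair relations of linear codes}\label{sec:rel}

In this section we fix a configuration and a linear code with $\beta\le\alpha$ and $\M\ge(k-q)\alpha$.

Let $V_u=(\F^\alpha)^*$ be the space of linear forms on the storage of node $u$. For $u$ and $v$ in different groups, let $S_{uv}\subseteq V_u$ be the span of the forms that $u$ sends to $v$. We enlarge it, independently of the configuration, so that $\dim S_{uv}=\beta$.

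Among the files for which all nodes of $K\setminus Q$ store zero, choose a subspace $\mathcal F$ of dimension $\M-(k-q)\alpha=q\alpha-D$. Any $q$ nodes of $Q\cup O$ determine a file of $\mathcal F$. Define the space of \textbf{relations}
\[
\HH\triangleq\Big\{(h_u)\in\bigoplus_{u\in Q\cup O}V_u:\ \sum_uh_u(W_u)=0\text{ for all files in }\mathcal F\Big\},
\]
and let $\pi_u:\HH\to V_u$ be the projections. This space has two properties.
\begin{itemize}
\item[(P1)] We have $\dim\HH=r\alpha+D$. For every $r$-subset $O'$ of $Q\cup O$, the projection $\HH\to\bigoplus_{u\in O'}V_u$ is onto, because the other $q$ nodes determine the contents of $O'$.
\item[(P2)] For each $v\in Q$ there is a subspace $\HH_v\subseteq\HH$ such that $\pi_v:\HH_v\to V_v$ is bijective and $\pi_u\HH_v\subseteq S_{uv}$ for $u\ne v$. It is spanned by the $\alpha$ equations that repair $v$ from $(K\cup O)-v$. The rest of the group of $v$ lies in $K\setminus Q$ and contributes zero to these equations.
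\end{itemize}

For $J\subseteq Q$, let $T_t(J)$ be the $t$-th nullity of $(\HH_v)_{v\in J}$. For $u\in(Q\cup O)\setminus J$, let $U^u_t(J)$ be the $t$-th nullity of $(S_{uv})_{v\in J}$. The next lemma is a form of the order reduction in~\cite[Lemma 2]{TianLin}.

\begin{lemma}\label{lem:ins}
For $w\in Q$ and $t\ge1$,
\[
T_t(Q)-T_t(Q-w)\le U^w_{t-1}(Q-w)-U^w_t(Q-w).
\]
\end{lemma}
\begin{proof}
Let $N_{t-1}$ and $N_t$ refer to the family $(S_{wv})_{v\in Q-w}$, and put $\psi(s)=\sum_{v\ne w}s_v/(\lambda_v-\lambda_w)$. The polynomials $1$ and $(\lambda-\lambda_w)\lambda^j$, $0\le j<t-1$, span the polynomials of degree less than $t$. Hence dividing each $s_v$ by $\lambda_v-\lambda_w$ maps $N_{t-1}\cap\ker\psi$ bijectively onto $N_t$. So the right side of the claim equals $\dim\psi(N_{t-1})$.

Now let $h_v\in\HH_v$, $v\in Q$, satisfy $\sum_v\lambda_v^jh_v=0$ for $j<t$. Put $s_v=(\lambda_v-\lambda_w)\pi_wh_v$ for $v\neq w$. Then $s\in N_{t-1}$ and $\pi_wh_w=-\psi(s)$. The possible values of $h_w$ form a subspace of $\HH_w$ of dimension $T_t(Q)-T_t(Q-w)$, and $\pi_w$ is injective on it.
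\end{proof}

For $J\subseteq Q$ and an $r$-subset $O'$ of $(Q\cup O)\setminus J$, define the \textbf{surplus}
\begin{equation}\label{eq:sigma}
\sigma_t(J,O')\triangleq T_t(J)-\sum_{u\in O'}U^u_t(J)-|J|\,a+tD .
\end{equation}
Its nonnegativity is a dimension count of the kind used in~\cite[Proposition 1]{TianLin}. To handle separate nodes we also need to compare different surpluses.

\begin{lemma}\label{lem:sur}
Let $t\ge1$. Every surplus $\sigma_t(J,O')$ is nonnegative, and $\sigma_t(Q-w,O)\le\sigma_{t+1}(Q,O)$ for $w\in Q$.
\end{lemma}
\begin{proof}
Let $\Gamma_t(J)$ be the space of polynomials $\xi(\lambda)$ of degree less than $t$, with coefficients in the dual space $\HH^*$, such that $\xi(\lambda_v)$ vanishes on $\HH_v$ for all $v\in J$. It is the annihilator of the image of the map
\[
\bigoplus_{v\in J}\HH_v\to\HH^t,\qquad(h_v)\mapsto\Big(\sum_v\lambda_v^jh_v\Big)_{0\le j<t}.
\]
Hence $\dim\Gamma_t(J)=t(r\alpha+D)-|J|\alpha+T_t(J)$.

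Let $\Gamma'_t(J)$ consist of the polynomials $\sum_{u\in O'}\xi_u(\lambda)\circ\pi_u$, where $\xi_u$ has degree less than $t$ and coefficients in $V_u^*$, and $\xi_u(\lambda_v)$ vanishes on $S_{uv}$ for all $v\in J$. By (P2), $\Gamma'_t(J)\subseteq\Gamma_t(J)$. By (P1), $\bigoplus_{u\in O'}V_u^*$ embeds in $\HH^*$, so the $\xi_u$ are unique. The same annihilator count gives
\[
\dim\Gamma'_t(J)=\sum_{u\in O'}\big(t\alpha-|J|\beta+U^u_t(J)\big).
\]
Thus $\sigma_t(J,O')=\dim\big(\Gamma_t(J)/\Gamma'_t(J)\big)\ge0$.

Now take $O'=O$. Multiplication by $\lambda-\lambda_w$ maps $\Gamma_t(Q-w)$ into $\Gamma_{t+1}(Q)$, and $\Gamma'_t(Q-w)$ into $\Gamma'_{t+1}(Q)$. Suppose that $(\lambda-\lambda_w)\xi\in\Gamma'_{t+1}(Q)$. The coefficients of this product lie in $\bigoplus_{u\in O}V_u^*$, and therefore so do those of $\xi$. For $v\in Q-w$ we have $\lambda_v\ne\lambda_w$, so each component $\xi_u(\lambda_v)$ vanishes on $S_{uv}$. Hence $\xi\in\Gamma'_t(Q-w)$, and the induced map between the quotients is injective.
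\end{proof}

The following consequence compares two different helpers without using any symmetry.

\begin{lemma}[Exchange inequality]\label{lem:ex}
For $w\in Q$, $u\in O$ and $t\ge1$,
\[
U^w_t(Q-w)\le U^u_t(Q-w)+\sigma_{t+1}(Q,O).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sur} and \eqref{eq:sigma},
\[
0\le\sigma_t(Q-w,\,O-u+w)=\sigma_t(Q-w,O)+U^u_t(Q-w)-U^w_t(Q-w).
\]
Now apply the second part of Lemma~\ref{lem:sur}.
\end{proof}

\section{The exact-repair capacity of CSN-DSSs}\label{sec:cap}

For $2\le j\le q$, $t\ge1$ and $1\le s\le q-1$, define
\begin{equation}\label{eq:c}
\kappa_j\triangleq\frac{r^{j-2}}{\binom qj},\qquad
c_t\triangleq\sum_{j=2}^q\kappa_j\binom{t-1}{j-2},\qquad
\ell_s\triangleq\frac{qa\sum_{t=1}^sc_t-\beta}{\sum_{t=1}^st\,c_t},
\end{equation}
and put
\[
\Delta_q(\alpha,\beta)\triangleq\max\{0,\ a,\ \ell_1,\dots,\ell_{q-1}\}.
\]
The cut-set bound \eqref{eq:cut} implies $D\ge0$, $D\ge a$ and $D\ge\ell_1=qa-\binom q2\beta$. The terms $\ell_s$ with $s\ge2$ express the cost of exact repair.

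\begin{theorem}\label{thm:main}
Consider a CSN-DSS with free intra-cluster transfer and fixed messages, and suppose that
\begin{equation}\label{eq:cond}
E'\le3+\frac{q-2}{r}.
\end{equation}
This holds whenever $E\le3$ and whenever $d=k$. Then, for all $\alpha,\beta\ge0$,
\[
\Clin(\alpha,\beta)=k\alpha-\Delta_q(\alpha,\beta).
\]
The inequality $\Clin\ge k\alpha-\Delta_q$ holds without \eqref{eq:cond}.
\end{theorem}
\begin{proof}
The two sufficient conditions for \eqref{eq:cond} follow from $E'\le q$. The lower bound follows from Proposition~\ref{prop:corner} and Theorem~\ref{thm:code} below. For the upper bound, it remains to prove $D\ge\ell_s$, that is,
\begin{equation}\label{eq:goal}
\sum_{t=1}^sc_t\,(qa-tD)\le\beta\qquad(1\le s\le q-1),
\end{equation}
for every linear code. If $\beta>\alpha$ or $\M<(k-q)\alpha$, then $qa\le D$ and every term on the left is nonpositive. So we may use Section~\ref{sec:rel}.

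Choose a configuration uniformly at random, and then a uniform node $u\in O$. Denoting expectation by a bar, put
\begin{gather*}
T_t=\overline{T_t(Q)},\qquad U_t=\overline{U^u_t(Q)},\qquad
\sigma_t=\overline{\sigma_t(Q,O)},\\
Y_t=\overline{\textstyle\sum_{w\in Q}U^w_t(Q-w)},\qquad
Y'_t=\overline{\textstyle\sum_{w\in Q}U^u_t(Q-w)} .
\end{gather*}
Then $Y_0=q(q-1)\beta$. For $t\ge1$ all these numbers are nonnegative, and
\begin{align}
T_t-rU_t&=qa-tD+\sigma_t,\label{eq:A}\\
(t+1)T_t-tT_{t+1}&\le Y_{t-1}-Y_t,\label{eq:B}\\
Y'_t&\le(q-t-1)U_t+tU_{t+1},\label{eq:C}\\
Y_t&\le Y'_t+E'\sigma_{t+1}.\label{eq:D}
\end{align}
Here \eqref{eq:A} is the definition \eqref{eq:sigma}. Inequality \eqref{eq:B} is Lemma~\ref{lem:del} for $(\HH_v)_{v\in Q}$ followed by Lemma~\ref{lem:ins}. Inequality \eqref{eq:C} is Lemma~\ref{lem:del} for $(S_{uv})_{v\in Q}$.

To prove \eqref{eq:D}, apply Lemma~\ref{lem:ex} to the $E'$ separate nodes $w\in Q$. We claim that the cluster nodes of $Q$ contribute equally to $Y_t$ and $Y'_t$. If $Q$ has a cluster node, then it contains all separate nodes, so $u$ lies in a cluster that does not meet $Q$. Let $w$ be a uniform cluster node of $Q$. Both $(Q-w,w)$ and $(Q-w,u)$ are pairs $(J,v)$ in which $J$ consists of the separate nodes and $q-E-1$ nodes from distinct clusters, and $v$ lies in a further cluster. The permutations of the cluster nodes that map clusters to clusters act transitively on such pairs, and they preserve both distributions. Both distributions are therefore uniform. Since the messages are fixed, $U^v_t(J)$ depends only on $(J,v)$. This proves the claim.

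Appendix~\ref{app:weights} combines \eqref{eq:A}--\eqref{eq:D} with explicit weights to obtain \eqref{eq:goal}. Under \eqref{eq:cond}, the surplus gained in \eqref{eq:A} pays for the surplus lost in \eqref{eq:D}.
\end{proof}

\begin{rmk}
If $d+1-E$ is a positive multiple of $R$, then Theorem~\ref{thm:main} also holds for messages that depend on the helper set. Indeed, restricting a code to the separate nodes and $(d+1-E)/R$ clusters keeps $q$ and $r$, and leaves one helper set for each node. For $R=1$ and $E=0$ this gives the homogeneous theorem of~\cite{TianLin}.
\end{rmk}

The last of the inequalities \eqref{eq:goal} does not need linearity when $E\le2$.

\begin{theorem}\label{thm:nonlin}
Consider a CSN-DSS with free intra-cluster transfer, fixed messages and $E\le2$. If $q\ge2$, then every code, linear or not, satisfies $D\ge\ell_{q-1}$. Consequently, $\Cex=k\alpha-\Delta_q$ if $q\le3$.
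\end{theorem}
\begin{proof}
Appendix~\ref{app:nonlin} proves the inequality by a recursion on the information shared by several messages of one helper. For $q\le3$, the other terms of $\Delta_q$ are covered by \eqref{eq:cut}.
\end{proof}

The condition $q\le3$ means $k<4R$ for $E=0$ and $k\le3R$ for $E=1$. The next example shows that some hypothesis on $E$ is needed in Theorem~\ref{thm:main}. It uses parity layers on a block design, as in~\cite{Layered}.

\begin{example}\label{ex:seven}
Let $L=1$, $R=16$, $E=k=7$ and $d=22$, so that $q=7$ and $r=16$. Identify the separate nodes with the points of the Fano plane. Store the following symbols, which are independent except as indicated:
\begin{itemize}
\item for each line, three symbols with sum zero, one at each of its points;
\item for each pair of separate nodes, two symbols held by both;
\item for each separate node and each cluster node, three symbols held by both;
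\item for each cluster node, $42$ further symbols.
\end{itemize}
Every node stores $\alpha=63$ symbols, and a separate node can be repaired with $\beta=3$. Seven nodes, $j$ of them separate, hold $441-\delta$ independent symbols, where $\delta$ is $j(j-1)+3j(7-j)$ plus the number of lines among the $j$ points. For $j=0,\dots,7$, the largest values of $\delta$ are $0,18,32,43,49,52,52,49$. Over a large field, we can therefore restrict the symbols to a generic subspace of dimension $\M=441-52$, and any seven nodes determine the file. A cluster node is repaired by decoding the file inside its cluster. This linear code has $D=52$. However, $a=15$, $c_1=5/105$ and $c_2=53/105$, so $\ell_2=5775/111>52$.
\end{example}

\section{Tradeoffs for the CSN-DSS and cluster DSS models}\label{sec:trade}

Define integers $\alpha_\mu$ and $\beta_\mu$ by
\begin{equation}\label{eq:gf}
\sum_{\mu\ge0}\alpha_\mu z^\mu=\frac{(1+z)^q}{1-(r-1)z},\qquad
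\sum_{\mu\ge0}\beta_\mu z^\mu=\frac{z(1+z)^{q-1}}{1-(r-1)z},
\end{equation}
and let $p_\mu=(\alpha_\mu,\beta_\mu)$. Thus $p_0=(1,0)$, $p_1=(d-k+q,1)$ and $p_q=(r^q,r^{q-1})$. Comparing coefficients gives
\begin{equation}\label{eq:id}
\alpha_{\mu+1}=(r-1)\alpha_\mu+\binom q{\mu+1},\qquad
\beta_\mu+\beta_{\mu+1}=\alpha_\mu,\qquad
\alpha_\mu-r\beta_\mu=\binom{q-1}\mu .
\end{equation}

\begin{proposition}\label{prop:corner}
The ratios $\beta_\mu/\alpha_\mu$, $0\le\mu\le q$, increase strictly from $0$ to $1/r$, and $\Delta_q(p_\mu)=\binom q{\mu+1}$. The function $\Delta_q$ vanishes for $\alpha\le r\beta$. It is linear on the cone spanned by $p_{\mu-1}$ and $p_\mu$ for $1\le\mu\le q$, and the linear functions on adjacent cones are different.
\end{proposition}
\begin{proof}
The case $q=1$ is immediate, so let $q\ge2$. Since $1-(r-1)z=(1+z)-rz$, the second series in \eqref{eq:gf} equals $\sum_{j\ge2}r^{j-2}z^{j-1}(1+z)^{q-j}$. Let $x=\mu+1\le q$ and $D=\binom qx$. At $p_\mu$ we then have $qa=xD$ and
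\begin{equation}\label{eq:beta}
\beta_\mu=\sum_{j=2}^xr^{j-2}\binom{q-j}{x-j}=D\sum_{j=2}^q\kappa_j\binom xj=D\sum_{t\ge1}c_t(x-t)^+ .
\end{equation}
All $c_t$ are positive, so $\beta/a$ increases strictly with $x$. At $p_q$ we have $a=0$. This proves the first claim.

By \eqref{eq:beta}, the difference $D-\ell_s$ at $p_\mu$ is a positive multiple of
\[
\sum_{t\ge1}c_t(x-t)^+-\sum_{t=1}^sc_t(x-t).
\]
This is nonnegative, and it is zero exactly when $x\in\{s,s+1\}$. Also $D\ge a$, with equality exactly when $x=q$. At $p_q$ all $\ell_s$ are negative. Thus, among the points $p_\mu$, the term $\ell_s$ attains the maximum in $\Delta_q$ exactly at $p_{s-1}$ and $p_s$, and the term $a$ exactly at $p_{q-1}$ and $p_q$. A linear term that attains the maximum at two points attains it on the cone they span. Finally, no term is positive if $a\le0$.
\end{proof}

The corner points of the tradeoff are therefore
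\begin{equation}\label{eq:corners}
(\alpha,\beta,\M)=\Big(\alpha_\mu,\ \beta_\mu,\ k\alpha_\mu-\tbinom q{\mu+1}\Big),\qquad0\le\mu\le q .
\end{equation}
Given codes at these points over one field, space sharing achieves $k\alpha-\Delta_q$ everywhere, with some bandwidth left unused if $\alpha<r\beta$.

For $\mu\ge1$, the triples \eqref{eq:corners} are those of the cascade codes~\cite{Cascade} with $(k,d)$ replaced by $(q,d-k+q)$, except that the file is larger by $(k-q)\alpha$. So in Theorem~\ref{thm:main} only one node from each of $q$ groups pays for repair. The other $k-q$ nodes contribute their full storage, and they do so without relays.

\begin{rmk}
For every $E$, space sharing between the points \eqref{eq:corners} meets the cut-set bound \eqref{eq:cut} if $\alpha\ge(d-k+q)\beta$ or $\alpha\beta_{q-1}\le\alpha_{q-1}\beta$. In these ranges $\Delta_q$ is one of $\ell_1$, $a$ and $0$, so the codes are optimal among all codes. If $q\le2$, the two ranges cover all $(\alpha,\beta)$. For example, with free intra-cluster transfer and $k<3R$, exact repair attains the entire functional-repair tradeoff of a cluster DSS.
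\end{rmk}

\section{Code constructions for CSN-DSSs}\label{sec:codes}

\begin{theorem}\label{thm:code}
Let $\F$ be a finite field with $|\F|>n$ and $R\mid(|\F|-1)$. For any number of separate nodes and each $0\le\mu\le q$, there is a linear code over $\F$ with the parameters \eqref{eq:corners}, using free intra-cluster transfer and fixed messages.
\end{theorem}

We use the graded algebra and the contraction maps that underlie Moulin codes~\cite{Moulin}. As in codes for relay models~\cite{Prakash}, the newcomer first recovers a weighted sum of the nodes of its cluster. The new step is to build the algebra on the quotient of a Reed--Solomon code by a subcode of Tamo--Barg type~\cite{TamoBarg}. This reduces the number of exterior generators from $k$ to $q$, while all $d$ helpers remain individually useful.

\begin{proof}
\noindent\textbf{Evaluation points:} Assign distinct nonzero points $x_u\in\F$ to the nodes so that each cluster is a coset of the group of $R$-th roots of unity. Let $P(X)$ be the product of $X-x_u$ over the separate nodes. Let $\PP_j$ be the space of polynomials of degree less than $j$, and put
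\[
\mathcal Z=\operatorname{span}\{P(X)X^i:\ 0\le i<k-E,\ R\nmid i+1\}\subseteq\PP_k .
\]
By \eqref{eq:q}, $\dim\mathcal Z=k-q$. For each group $G$, define a linear form on $\PP_d$ by
\[
\chi_G(g)=\sum_{u\in G}\gamma_ug(x_u),\qquad
\gamma_u=\begin{cases}1,&u\text{ is separate},\\ x_u/P(x_u),&u\text{ is in a cluster}.\end{cases}
\]
All $\gamma_u$ are nonzero. Every $\chi_G$ vanishes on $\mathcal Z$: for a separate node $P(x_u)=0$, and for a cluster $\sum_{u\in G}x_u^{i+1}=0$ when $R\nmid i+1$. So $\chi_G$ is a form on $\overline\PP=\PP_d/\mathcal Z$. The subspace $\Omega=\PP_k/\mathcal Z$ of $\overline\PP$ has dimension $q$ and codimension $r-1$.

\noindent\textbf{The algebra:} Let $\A=\bigoplus_\mu\A_\mu$ be the tensor algebra of $\overline\PP$ modulo the relations
\[
\omega\omega=0,\qquad\omega g+g\omega=0\qquad(\omega\in\Omega,\ g\in\overline\PP).
\]
Let $N$ be \emph{any} complement of $\Omega$ in $\overline\PP$. Then multiplication gives an isomorphism
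\begin{equation}\label{eq:dec}
\bigoplus_{i=0}^\mu N^{\otimes(\mu-i)}\otimes\Lambda^i\Omega\ \cong\ \A_\mu .
\end{equation}
Indeed, the relations allow all letters from $\Omega$ to be moved to the right, so the map is onto. The signed tensor product of the tensor algebra of $N$ and the exterior algebra of $\Omega$ satisfies the relations, and this provides the inverse map. It follows from \eqref{eq:dec} that $\dim\A_\mu=\alpha_\mu$, and that multiplication $N\otimes\A_\mu\to\A_{\mu+1}$ is injective.

\noindent\textbf{Encoding procedure:} Let
\[
m:\PP_d\otimes\A_\mu\to\A_{\mu+1},\qquad m(g\otimes y)=\bar g\,y,
\]
where $\bar g$ is the class of $g$ in $\overline\PP$. The file is an element $F$ of $\ker m$. Since $m$ is onto, \eqref{eq:id} gives
\[
\M=d\alpha_\mu-\alpha_{\mu+1}=k\alpha_\mu-\tbinom q{\mu+1}.
\]
We view $F$ as a polynomial of degree less than $d$ with coefficients in $\A_\mu$. Node $u$ stores $W_u=F(x_u)\in\A_\mu$.

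\noindent\textbf{Reconstruction procedure:} Suppose that $F\in\ker m$ vanishes at $k$ nodes. Let $N\subseteq\PP_d$ be the space of scalar polynomials that vanish at those nodes, so that $F\in N\otimes\A_\mu$. Since $\PP_d=N\oplus\PP_k$, the space $N$ maps isomorphically onto a complement of $\Omega$. Hence $m$ is injective on $N\otimes\A_\mu$, and $F=0$. So any $k$ nodes determine the file.

\noindent\textbf{Repair procedure:} Let the failed node $v$ belong to the group $G$. Define a map $\partial$ of degree $-1$ on the tensor algebra by $\partial1=0$ and
\begin{equation}\label{eq:partial}
\partial(gy)=\chi_G(g)\,y-g\,\partial y\qquad(g\in\overline\PP).
\end{equation}
This is a signed derivation that annihilates $\omega\omega$ and $\omega g+g\omega$, so it descends to $\A$. By \eqref{eq:partial}, $\partial^2(gy)=g\,\partial^2y$, and hence $\partial^2=0$.

If $\chi_G=0$, then $\partial=0$. Otherwise, taking $\chi_G(g)=1$ in \eqref{eq:partial} shows that $\ker\partial=\operatorname{im}\partial$. The ranks $\rho_\mu$ of $\partial$ on $\A_\mu$ then satisfy $\rho_0=0$ and $\rho_\mu+\rho_{\mu+1}=\alpha_\mu$, so $\rho_\mu=\beta_\mu$ by \eqref{eq:id}.

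Each helper $u\notin G$ sends $\partial W_u$. This takes at most $\beta_\mu$ symbols and does not depend on the other helpers. For the helpers in $G$, the newcomer computes $\partial W_u$ itself. It now has $d$ values of the polynomial $(1\otimes\partial)F$, and recovers that polynomial by interpolation. Applying $\partial$ to $m(F)=0$ and using \eqref{eq:partial} gives
\[
\sum_{u\in G}\gamma_uW_u=(\chi_G\otimes1)F=m\big((1\otimes\partial)F\big),
\]
where the right side is zero if $\mu=0$. The newcomer knows the right side and every $W_u$ with $u\in G-v$. Since $\gamma_v\ne0$, it obtains $W_v$.
\end{proof}

For $\mu=0$ the file space is the locally repairable code $\mathcal Z$, and for $\mu=q$ we obtain a minimum-storage code. For the system $(n,k,L,R,E)=(5,3,2,2,1)$ with $d=4$ discussed in~\cite{WWLS}, the construction works over $\F_7$. It gives the triples $(1,0,1)$, $(3,1,8)$ and $(4,2,12)$, which attain the whole cut-set tradeoff.

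\section{Comparison of systems before and after adding a separate node}\label{sec:compare}

We now add one separate node and keep $k$, $d$, $L$ and $R$ fixed. The following example has the node parameters of~\cite[Example 1]{WWLS}.

\begin{example}
Let $L=3$, $R=4$, $k=9$ and $d=11$, so that $r=3$. The corner points $(\alpha,\beta,\M)$ are
\begin{align*}
E=0,\ q=2:&\quad(1,0,7),\ (4,1,35),\ (9,3,81);\\
E=1,\ q=3:&\quad(1,0,6),\ (5,1,42),\ (13,4,116),\ (27,9,243).
\end{align*}
At $(\alpha,\beta)=(4,1)$, both systems have functional-repair capacity $35$. By Theorem~\ref{thm:nonlin}, the exact-repair capacity falls from $35$ to $35-3/7$ when the separate node is added, even if nonlinear codes are allowed.
\end{example}

\begin{theorem}\label{thm:compare}
Consider a CSN-DSS with free intra-cluster transfer, fixed messages, $q\ge1$, $E\le2$ and $E<k$. Add one separate node, and let $\alpha,\beta>0$.
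\begin{itemize}
\item If $R\mid k-E$, then $\Clin(\alpha,\beta)$ is unchanged.
\item If $R\nmid k-E$, define $\theta_1>\dots>\theta_q$ from the parameters of the original system by
\[
\theta_\mu=\frac{\alpha_\mu+\alpha_{\mu-1}}{\beta_\mu+\beta_{\mu-1}} .
\]
Then $\Clin(\alpha,\beta)$ is unchanged if $\alpha/\beta\le\theta_q$ or $\alpha/\beta\in\{\theta_1,\dots,\theta_{q-1}\}$. It is strictly smaller at every other point.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} applies to both systems. By \eqref{eq:q}, $q$ is unchanged in the first case and increases by one in the second. So we compare $\Delta_{q+1}$ with $\Delta_q$, using Proposition~\ref{prop:corner}.

Increasing $q$ multiplies both series in \eqref{eq:gf} by $1+z$. For $1\le\mu\le q$, the new corner point is therefore $p'_\mu=p_\mu+p_{\mu-1}$. It has $\alpha/\beta=\theta_\mu$, and
\[
\Delta_q(p'_\mu)=\tbinom q{\mu+1}+\tbinom q\mu=\tbinom{q+1}{\mu+1}=\Delta_{q+1}(p'_\mu).
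\]
For $\alpha/\beta\le\theta_q$, both functions equal $\max\{0,a\}$. For $\alpha/\beta>\theta_1=r+q$, they equal $qa-\binom q2\beta$ and $(q+1)a-\binom{q+1}2\beta$, so $\Delta_{q+1}-\Delta_q=\alpha-(r+q)\beta>0$.

Finally, let $1\le\mu\le q-1$. On the segment from $p'_\mu$ to $p'_{\mu+1}$, the function $\Delta_{q+1}$ is affine, $\Delta_q$ is convex, and the two agree at the endpoints. The segment crosses the ray through $p_\mu$, so $\Delta_q$ is not affine on it. Hence $\Delta_q<\Delta_{q+1}$ in the interior of the segment, and the claim follows by homogeneity.
\end{proof}

For $E=0$, the linear capacity function is thus preserved exactly when $R\mid k$. This also holds for $k<R$, where the capacity falls from $k\alpha$ to $k\alpha-\max\{0,a\}$. So the criterion of~\cite{WWLS} carries over to exact repair, but the set of points where a loss occurs is different. By \eqref{eq:cut}, functional repair loses only when $\alpha/\beta>\theta_1$. Linear exact repair also loses on the interval $(\theta_q,\theta_1)$, except at finitely many ratios.

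\section{Conclusions}

For CSN-DSSs with free intra-cluster transfer and fixed messages, we have determined the linear exact-repair capacity under condition \eqref{eq:cond}, and in particular for up to three separate nodes. The capacity is attained by explicit codes. It depends on the cluster structure only through the number $q$ of groups that fit among $k$ nodes.

Example~\ref{ex:seven} shows that this is no longer true with many separate nodes, and the capacity in that case remains open. We have also not settled nonlinear codes for $q\ge4$, messages that depend on the helper set for general $d$, or intra-cluster bandwidths $\beta_I<\alpha$.

\appendices

\section{Completion of the proof of Theorem~\ref{thm:main}}\label{app:weights}

We derive \eqref{eq:goal} from \eqref{eq:A}--\eqref{eq:D}. For $t\ge1$, define the nonnegative weights
\[
e_t=\sum_{j=2}^q\frac{\kappa_j}j\binom{t-1}{j-2},\qquad
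b_t=e_{t+1}-e_t=\sum_{j=3}^q\frac{\kappa_j}j\binom{t-1}{j-3},
\]
and put $e_0=b_0=0$. Then $e_1=1/(q(q-1))$, so $e_1Y_0=\beta$. We use the identities
\[
(t-1)\binom{t-2}i=(t-1-i)\binom{t-1}i,\qquad
\frac{q-j+1}{j}\,\kappa_j=r\kappa_{j-1}\quad(3\le j\le q).
\]
They give
\begin{align}
(t+1)e_t-(t-1)e_{t-1}&=c_t,\label{eq:w1}\\
(q-t-1)b_t+(t-1)b_{t-1}&=r\sum_{j=3}^q\kappa_{j-1}\binom{t-1}{j-3}\le rc_t.\label{eq:w2}
\end{align}
By Pascal's rule,
\begin{equation}\label{eq:w3}
c_{t+1}\ge\sum_{j=3}^q(\kappa_j+\kappa_{j-1})\binom{t-1}{j-3}
=\sum_{j=3}^q\Big(j+\frac{q-j+1}r\Big)\frac{\kappa_j}j\binom{t-1}{j-3}\ge E'b_t .
\end{equation}
The last step uses \eqref{eq:cond} and the fact that $j+(q-j+1)/r$ is nondecreasing in $j$.

Fix $1\le s\le q-1$. Both $T_t$ and $Y_t$ vanish for $t\ge q$. Summing \eqref{eq:B} over $t\ge s$ therefore gives
\[
(s+1)T_s\le(s+1)T_s+2\sum_{t>s}T_t\le Y_{s-1}.
\]
Together with \eqref{eq:w1} and \eqref{eq:B}, this yields
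\begin{align*}
\sum_{t=1}^sc_tT_t&=\sum_{t=1}^{s-1}e_t\big((t+1)T_t-tT_{t+1}\big)+(s+1)e_sT_s\\
&\le\sum_{t=1}^{s-1}e_t(Y_{t-1}-Y_t)+e_sY_{s-1}
=\beta+\sum_{t=1}^{s-1}b_tY_t .
\end{align*}
Next, \eqref{eq:C} and \eqref{eq:D}, followed by \eqref{eq:w2} and \eqref{eq:w3}, give
\[
\sum_{t=1}^{s-1}b_tY_t\le\sum_{t=1}^{s-1}b_t\big((q-t-1)U_t+tU_{t+1}+E'\sigma_{t+1}\big)
\le\sum_{t=1}^sc_t\,(rU_t+\sigma_t).
\]
For the coefficient of $U_s$ we used $(q-s-1)b_s\ge0$, and we added $c_1\sigma_1\ge0$. Hence
\[
\sum_{t=1}^sc_t\,(T_t-rU_t-\sigma_t)\le\beta .
\]
By \eqref{eq:A}, this is \eqref{eq:goal}.

\section{Proof of Theorem~\ref{thm:nonlin}}\label{app:nonlin}

The argument uses Tian's conditional sampling~\cite{TianCopy}. It turns the method that Mohajer applied to homogeneous systems with $k=4$~\cite[Section V]{Mohajer} into a recursion. Entropies are measured in symbols. We prove
\begin{equation}\label{eq:top}
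\sum_{j=2}^qr^{j-2}\big(ja-(j-1)D\big)\le\beta .
\end{equation}
By \eqref{eq:beta}, equality holds at the corner points $\mu=q-2$ and $\mu=q-1$, where $(a,D)$ equals $(q-1,q)$ and $(1,1)$. These two vectors are independent, so \eqref{eq:top} is the inequality \eqref{eq:goal} with $s=q-1$.

For a node $u$ and a nonempty set $J$ of nodes outside its group, define
\[
\Psi(u,J)=\sup_Z\Big\{\sum_{v\in J}I(S_{u\to v};Z)-(|J|-1)\,I(W_u;Z)\Big\},
\]
where $Z$ ranges over the outputs of channels from $W_u$ with finite output alphabet. Then $0\le\Psi(u,J)\le|J|\beta$.

Fix a configuration, a set $J\subset Q$ of size $j\ge1$, and $w\in Q\setminus J$. We claim that
\begin{equation}\label{eq:rec}
\Psi(w,J)\ge(j+1)a-jD+\sum_{u\in O}\Psi(u,J+w).
\end{equation}
Choose any channels $W_u\to Z_u$, $u\in O$, and let them act independently given the file. Put
\[
\iota=\sum_{u\in O}I(W_u;Z_u),\qquad\eta_v=\sum_{u\in O}H(S_{u\to v}\mid Z_u)\quad(v\in J+w).
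\]
Let $X$ consist of all $Z_u$ and the contents of $K\setminus(J+w)$. Let $B=(X,W_J)$ and $h=H(W_J\mid X)$. By conditional independence, the mutual information between $X$ and the file is at most $(k-j-1)\alpha+\iota$. Since $K$ determines the file,
\[
h+H(W_w\mid B)\ge g\triangleq(j+1)\alpha-D-\iota .
\]
The repair of $w$ gives $H(W_w\mid B)\le\eta_w$. Consequently,
\[
h\ge g-\eta_w,\qquad I(W_w;B)\le\alpha-g+h .
\]
For $v\in J$, the repair of $v$ gives $H(W_v\mid X,W_{J-v},S_{w\to v})\le\eta_v$, and so
\[
h-(j-1)\alpha\le H(W_v\mid X,W_{J-v})\le I(S_{w\to v};B)+\eta_v .
\]
Use the conditional law of $B$ given $W_w$ as the channel in $\Psi(w,J)$. Then
\begin{align*}
\Psi(w,J)&\ge j\big(h-(j-1)\alpha\big)-\sum_{v\in J}\eta_v-(j-1)(\alpha-g+h)\\
&\ge jg-(j^2-1)\alpha-\sum_{v\in J+w}\eta_v
=(j+1)\alpha-jD-j\iota-\sum_{v\in J+w}\eta_v .
\end{align*}
Substitute $\eta_v\le r\beta-\sum_{u\in O}I(S_{u\to v};Z_u)$ and take the supremum over the channels. This proves \eqref{eq:rec}.

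Now choose the configuration and $u\in O$ uniformly at random. List $Q$ as $v_1,\dots,v_q$, with the separate nodes first and the cluster nodes in uniformly random order. Let $J_j=\{v_1,\dots,v_j\}$. For $1\le j\le q-1$, let $\Psi_j$ be the expectation of $\Psi(v_{j+1},J_j)$, and put $\Psi_q=0$.

Let $2\le j\le q-1$. Since $E\le2$, the set $J_j$ contains all separate nodes, and both $v_{j+1}$ and $u$ lie in clusters that do not meet $J_j$. By the transitivity argument used for \eqref{eq:D}, the pairs $(J_j,v_{j+1})$ and $(J_j,u)$ have the same distribution. Averaging \eqref{eq:rec}, and using $\Psi(u,Q)\ge0$ when $j=q-1$, gives
\[
\Psi_j\ge(j+1)a-jD+r\Psi_{j+1}\qquad(1\le j\le q-1).
\]
Since $\Psi_1\le\beta$, iterating this inequality proves \eqref{eq:top}.

\end{document}
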